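# Margin Bounds of Exact Order for Multi-Class Linear Classifiers Based on Star Packings of Class-Pair Geometric Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear classifier for $c$ classes has one geometric margin for each pair of classes. Kusunoki and Tatsumi (2023) bounded its generalization gap by the sum of the reciprocals of these margins. We determine the best possible uniform bound, up to absolute constants, for every vector of margins that are at most a fixed fraction of the data radius. The bound is governed by the maximum weight $\Gamma$ of a packing of stars on the set of classes. With $m$ training instances, the gap is $O(\sqrt{\Gamma/m})$. A refined bound gives fast rates when the margin loss is small, and a lower bound matches it for every sample size and every level of that loss. For equal margins, the dependence on the number of classes falls from $c^2$ to $\sqrt{c\log c}$. We also show that the $\ell_p$-norm of the reciprocal margins controls the gap with a constant independent of $c$ if and only if $p<2$.

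**Keywords:** Multi-class classification, Geometric margin, Generalization bound, Support vector machine

## 1 Introduction

Margin bounds explain why support vector machines (SVMs) generalize in spaces of high dimension. For two classes, the best bound that holds uniformly over all hyperplanes is known up to constants: Larsen and Schalburg (2025) proved an upper bound matching the lower bound of Grønlund et al (2020).

With $c$ classes, each of the $\bar c=c(c-1)/2$ class pairs has its own boundary and its own geometric margin $s_{yz}$. Kusunoki and Tatsumi (2023, Theorem 4) proved the following bound for inputs of norm at most $r$. With probability at least $1-\delta$, all linear classifiers and all $s\in(0,a]^{\bar c}$ satisfy

$$
R\le \widehat R_{Z,s}+\frac{4}{\sqrt m}\sum_{y<z}\frac r{s_{yz}}+c\sqrt{\sum_{y<z}\frac{\log\log_2(2a/s_{yz})}{m}}+c\sqrt{\frac{\log(2^{\bar c}/\delta)}{2m}}. \tag{1}
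$$

Here $R$ is the generalization error and $\widehat R_{Z,s}$ is an empirical sum of ramp losses. They used (1) to motivate an SVM that minimizes an $\ell_p$-norm of the reciprocal margins.

Other multi-class bounds depend mildly on $c$, notably those of Lei et al (2019). They involve a norm of the weight matrix divided by a functional margin. Geometric margins do not control this ratio, because the distances between weight vectors may differ by arbitrarily large factors. Bounds for maxima of linear functions (Gottlieb et al (2021); Attias and Kontorovich (2024)) can be applied to the $\bar c$ unit normals, but treating the normals as unrelated leaves a factor at least linear in $c$. Guermeur and Monfrini (2011) used class-pair margins to bound the leave-one-out error of one particular machine.

In this paper, we introduce the star-packing complexity $\Gamma(s)$ and prove three results.

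- Theorem 7 replaces the last three terms of (1) by $C\sqrt{(\Gamma(s)+\log(1/\delta))/m}$, with an empirical term that is never larger. It also gives a fast-rate bound whose case $c=2$ is the theorem of Larsen and Schalburg.
- Theorem 10 shows that, at constant confidence, both bounds are optimal for each individual margin vector with entries at most $r/120$.
- Theorem 11 gives the optimal bound in terms of each $\ell_p$-norm of the reciprocal margins.

The upper bound builds on the Gaussian PAC-Bayes analysis of Langford and Shawe-Taylor (2002) and McAllester (2003). We choose the covariance by the optimal-design argument of Kiefer and Wolfowitz (1960) and sparsify it by the theorem of Batson et al (2012). Large gaps between scales are shortened in the spirit of metric compression (Indyk and Wagner (2017)). The heat equation then removes the randomization without a logarithmic loss. The lower bound selects undersampled points, as Grønlund et al (2020) do. As an auxiliary tool it uses a margin version of the $k\log k$ phenomenon for $k$-fold unions (Eisenstat and Angluin (2007); Csikós et al (2019)).

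Section 2 defines the margins and the complexity. Section 3 proves the upper bounds, and Section 4 the lower bound. Section 5 treats norms of reciprocal margins, and Section 6 concludes.

## 2 Class-Pair Geometric Margins and Star Packings

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if the reverse also holds. Logarithms are natural.

### 2.1 Multi-class Linear Classification

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and let $\mathcal D$ be a distribution on $\{x\in\mathbf R^n:\|x\|\le r\}\times\mathcal Y$. Expectation under $\mathcal D$ is denoted by $P$, and the average over an i.i.d. sample $Z$ of size $m$ by $\widehat P$. As in (1), classifiers have no bias terms. A matrix $W$ with rows $w_1,\dots,w_c$ predicts $\operatorname{argmax}_y w_y^\top x$.

Put $g_{zy}=(w_z-w_y)/\|w_z-w_y\|$, with $g_{zy}=0$ if $w_z=w_y$. A *margin vector* is $s\in(0,r]^{\bar c}$, where $s_{zy}=s_{yz}$.

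**Definition 1 (Error and margin losses)** For an instance $x$ with label $z$, let

$$
\mu(x,z)=\min_{y\ne z}\frac{g_{zy}^\top x}{s_{zy}}.
$$

With $\Phi(t)=\min\{1,\max\{0,1-t\}\}$, define

$$
R(W)=P[\mu\le0],\qquad \widehat L_s(W)=\widehat P[\mu<1],\qquad \widehat M_s(W)=\widehat P\,\Phi(\mu).
$$

The empirical term of (1) is $\widehat R_{Z,s}=\widehat P\sum_{y\neq z}\Phi(g_{zy}^\top x/s_{zy})$. Kusunoki and Tatsumi also allow shorter normals, which can only increase it. Thus $\widehat M_s\le\min\{\widehat L_s,\widehat R_{Z,s}\}$, and $\widehat L_s=0$ implies $\widehat R_{Z,s}=0$.

### 2.2 Star-Packing Complexity

Let

$$
a_{zy}=r^2/s_{zy}^2\ge1,\qquad A_y=\max_{z\ne y}a_{zy},\qquad T(s)=\sum_yA_y.
$$

**Definition 2 (Star-packing complexity)** A *star* $(z,S)$ consists of a center $z\in\mathcal Y$ and a nonempty set of leaves $S\subseteq\mathcal Y\setminus\{z\}$. Its weight is

$$
|S|\log(e|S|)\min_{y\in S}a_{zy}.
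$$

A *packing* is a family of stars with pairwise disjoint leaf sets. Centers may repeat and may be leaves of other stars. The largest total weight of a packing is denoted by $\Gamma(s)$.

Considering single-leaf stars, and one star with $c-1$ leaves, we obtain

$$
c\le T\le\Gamma\le T\log(ec),\qquad \Gamma\ge\tfrac12c\log c.
$$

If all margins equal $\sigma$, then $\Gamma\asymp(r/\sigma)^2c\log c$. More generally, suppose that the classes form groups of size $k\ge2$, with margin $\sigma$ inside groups and $\sigma'\ge\sigma$ between groups. Then

$$
T=\frac{cr^2}{\sigma^2},\qquad \Gamma\asymp cr^2\left(\frac{\log k}{\sigma^2}+\frac{\log c}{\sigma'^2}\right).
$$

Hence neither $T$ nor $T\log c$ determines the order of $\Gamma$.

By rescaling, we take $r=1$ in all proofs and lemmas.

## 3 Margin Theory

### 3.1 Assigning a Precision to Each Class

We will perturb the weight vectors by Gaussian noise. The first lemma decides how precisely each class must be represented.

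**Lemma 1** *There are numbers $b_y\ge A_y$ with $\sum_yb_y\le280\,\Gamma$ such that*

$$
\sum_{y\ne z}\exp\left(-\frac{\min\{b_y,b_z\}}{a_{zy}}\right)\le1\qquad\text{for every }z.
$$

*Proof* We build a packing greedily. While some class is unassigned, choose a star $(z,S)$ with unassigned leaves that maximizes $\log(e|S|)\min_{y\in S}a_{zy}$. Assign this value as $\rho_y$ to every $y\in S$. The chosen stars form a packing, so $\sum_y\rho_y\le\Gamma$.

Fix $z$ and an integer $k\ge1$. List the classes $y\neq z$ with $2^{-k}A_z<a_{zy}\le2^{1-k}A_z$ as $y_1,y_2,\dots$, from the last assigned to the first. When $y_j$ was assigned, the star $(z,\{y_1,\dots,y_j\})$ was available. Hence $\rho_{y_j}\ge2^{-k}A_z\log(ej)$. Give each $y_j$ with $j\le k$ a bonus of $k2^{-k}A_z$.

Do this for all $z$ and $k$, and let $b'_y$ be eight times the sum of $\rho_y$ and all bonuses of $y$. Since $\sum_kk^22^{-k}=6$, we have $\sum_yb'_y\le8(\Gamma+6T)\le56\Gamma$. Moreover, $b'_{y_j}/a_{zy_j}\ge4\log(e\max\{j,k\})$. Therefore

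$$
\sum_{y\ne z}e^{-b'_y/a_{zy}}\le e^{-4}\sum_{j,k\ge1}(jk)^{-2}\le\frac1e\qquad\text{for every }z. \tag{2}
$$

Next, let $\beta_z$ be the maximum of $\log(e|S|)\min_{y\in S}a_{zy}$ over stars with center $z$. Then $\beta_z\ge A_z$, and the $j$-th largest $a_{zy}$ is at most $\beta_z/\log(ej)$. Thus

$$
\sum_{y\ne z}e^{-2\beta_z/a_{zy}}\le\sum_{j\ge1}(ej)^{-2}\le\frac1e. \tag{3}
$$

It remains to bound $\sum_z\beta_z$. Suppose that $b'_z<\beta_z$. Let $S$ attain $\beta_z$, and put $\alpha=\min_{y\in S}a_{zy}$. By (2), $\sum_{y\in S}e^{-b'_y/\alpha}\le1/e$, so Jensen's inequality gives $|S|^{-1}\sum_{y\in S}b'_y\ge\beta_z$. For $y\in S$ we also have $e^{-b'_z/a_{zy}}\ge e^{-\beta_z/\alpha}=1/(e|S|)$. Consequently,

$$
\beta_z\le e\sum_{y\ne z}b'_y\,e^{-b'_z/a_{zy}}.
$$

Sum over these $z$, and use (2) with the roles of $y$ and $z$ exchanged. The result is at most $\sum_yb'_y$. The remaining $z$ satisfy $\beta_z\le b'_z$, so $\sum_z\beta_z\le2\sum_yb'_y$. By (2) and (3), the numbers $b_y=b'_y+2\beta_y$ have the required properties. □

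### 3.2 Gaussian Representation of a Classifier

First, we bound the ratios of the distances between weight vectors. We identify $\mathbf R^n$ with $\mathbf R^n\times\{0\}\subset\mathbf R^{n+c}$, and write $\mathbf e_1,\dots,\mathbf e_c$ for the standard basis of $\mathbf R^c$.

**Lemma 2** *For every $W$ and $\eta\in(0,1]$, there are $w'_1,\dots,w'_c\in\mathbf R^{n+c}$, with unit normals $g'_{zy}$, such that for all $y\ne z$ and $x\in\mathbf R^n$,*

$$
\tfrac12\le\|w'_z-w'_y\|\le c(4c/\eta)^c,\qquad |(g'_{zy}-g_{zy})^\top x|\le\eta\|x\|.
$$

*Proof* Replace $w_y$ by $(w_y,\epsilon\mathbf e_y)$. The vectors become distinct, and for small $\epsilon>0$ each $g_{zy}^\top x$ changes by at most $\eta\|x\|/2$.

Take a Euclidean minimum spanning tree of these vectors, with edge lengths $\ell_1\le\dots\le\ell_{c-1}$. Put

$$
\Theta=4c/\eta,\qquad \ell'_1=1,\qquad \ell'_{j+1}=\ell'_j\min\{\Theta,\ell_{j+1}/\ell_j\}.
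$$

Define the $w'_y$ by keeping the directions of the tree edges and giving them the lengths $\ell'_j$.

Let $j$ be the largest edge index on the tree path from $y$ to $z$. Minimality of the tree gives $\|w_z-w_y\|\ge\ell_j$. For $i\le j$, the ratios $\ell_i/\ell_j$ and $\ell'_i/\ell'_j$ are either equal or both at most $1/\Theta$. Hence

$$
\left\|\frac{w_z-w_y}{\ell_j}-\frac{w'_z-w'_y}{\ell'_j}\right\|\le\frac c\Theta=\frac\eta4.
$$

The first vector has norm at least 1. Thus the second has norm at least $3/4$, and their directions differ by at most $\eta/2$. The distance bounds follow from $1\le\ell'_j\le\Theta^c$. □

Let $\chi_{zy}=\mathbf e_z-\mathbf e_y$. A *Laplacian* is a matrix $L=\sum_{y<z}\omega_{yz}\chi_{zy}\chi_{zy}^\top$ with $\omega\ge0$. Its *edges* are the pairs of positive weight. We regard $L$ as an operator on the space $\mathbf 1^\perp$ of vectors with coordinate sum zero, and take inverses there.

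We use the following case of the theorem of Batson et al (2012): for every Laplacian $L$, there is a Laplacian $L'$ with at most $4c$ edges such that $L\preceq L'\preceq9L$.

**Lemma 3** *Let $w_1,\dots,w_c$ be distinct and let $b_1,\dots,b_c>0$. There is an invertible Laplacian $L$ with at most $4c$ edges such that*

$$
\chi_{zy}^\top L^{-1}\chi_{zy}\le\frac{\|w_z-w_y\|^2}{\min\{b_y,b_z\}}\quad(y\ne z),\qquad \operatorname{tr}(W^\top LW)\le9\sum_yb_y.
$$

*Proof* Denote the right-hand side of the first inequality by $d_{yz}$. Maximize $\log\det L-\sum_{y<z}\omega_{yz}d_{yz}$ over $\omega\ge0$. The objective tends to $-\infty$ at infinity and at singular $L$, so an invertible maximizer exists. The optimality conditions give $\chi_{zy}^\top L^{-1}\chi_{zy}\le d_{yz}$, with equality on the edges.

For $S\subseteq\mathcal Y$, let $L_S$ be the part of $L$ formed by the edges inside $S$. The matrix $L^{-1/2}L_SL^{-1/2}\preceq I$ has rank at most $|S|$. Taking its trace gives $\sum_{\{y,z\}\subseteq S}\omega_{yz}d_{yz}\le|S|$. Apply this to $S=\{y:b_y>t\}$ and integrate over $t>0$:

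$$
\operatorname{tr}(W^\top LW)=\sum_{y<z}\omega_{yz}d_{yz}\min\{b_y,b_z\}\le\sum_yb_y.
$$

Finally, replace $L$ by $L'$. □

For an integer $K\ge\max\{c,c\log c\}$, let $\mathcal L_K$ be the set of invertible Laplacians with at most $4c$ edges whose weights are of the form $2^j$ with $j\in\mathbf Z$ and $|j|\le K^2$. These sets increase with $K$. Since $c\log K\le c\log c+K\le2K$,

$$
|\mathcal L_K|\le\big(1+\bar c(2K^2+1)\big)^{4c}\le K^{20c}\le e^{40K}. \tag{4}
$$

Let $\mathcal U$ be the space of $c\times(n+c)$ matrices with columns in $\mathbf 1^\perp$, equipped with the Frobenius norm. Let $G$ be a standard Gaussian element of $\mathcal U$. For an invertible Laplacian $L$, define

$$
E^L_{x,z}=\{U\in\mathcal U:\chi_{zy}^\top L^{-1/2}Ux\le0\text{ for some }y\ne z\},
$$

$$
\pi_v(U;x,z)=\Pr[U+\sqrt v\,G\in E^L_{x,z}].
$$

Thus $\pi_v$ is the probability that a perturbed version of the classifier $L^{-1/2}U$ errs on $(x,z)$.

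**Lemma 4** *There is an absolute constant $C_0\ge2$ with the following property. For every $W$, $s$, $\tau\in(0,1]$ and integer $K\ge C_0(\Gamma+T\log(1/\tau))$, there are $L\in\mathcal L_K$ and $U\in\mathcal U$ with $\|U\|^2\le K$ such that, for all $\|x\|\le1$, $z\in\mathcal Y$ and $v\in[1,3]$,*

$$
\mu(x,z)\le0\ \Rightarrow\ \pi_v\ge\tfrac13,\qquad \mu(x,z)\ge1\ \Rightarrow\ \pi_v\le\tfrac\tau4.
$$

We say that $(L,U)$ *represents* $(W,s,\tau)$.

*Proof* Take $b_y$ from Lemma 1. Put $\tilde b_y=24(b_y+A_y\log(4/\tau))$ and $B=\sum_y\tilde b_y\ge c$. Choose $C_0$ so that $K\ge100B$. Apply Lemma 2 with $\eta=1/(20\sqrt B)$, and translate the resulting vectors so that $W'\in\mathcal U$. Their distances are at most $K^{3c}$.

Apply Lemma 3 to $W'$ and $\tilde b$. Round each edge weight up to the nearest $2^j$ with $j\ge-K^2$. This can only decrease $L^{-1}$. For the rounded Laplacian, $U=L^{1/2}W'$ satisfies

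$$
\|U\|^2=\sum_{y<z}\omega_{yz}\|w'_z-w'_y\|^2\le18B+4c\,2^{-K^2}K^{6c}\le19B.
$$

Here we used $4cK^{6c}\le K^{7c}\le2^{7cK}\le2^{K^2}$. Since all distances are at least $1/2$, every weight is at most $76B\le2^{K^2}$. Hence $L\in\mathcal L_K$.

If $x=0$, then $\mu=0$ and $\pi_v=1$. Let $x\ne0$. For $y\ne z$, the variable $\chi_{zy}^\top L^{-1/2}(U+\sqrt vG)x$ is normal. The ratio of its mean to its standard deviation is

$$
\frac{g_{zy}'^\top x}{\|x\|}\sqrt{\frac{J_{zy}}v},\qquad\text{where}\quad J_{zy}=\frac{\|w'_z-w'_y\|^2}{\chi_{zy}^\top L^{-1}\chi_{zy}}.
$$

Lemma 3 gives $J_{zy}\ge\min\{\tilde b_y,\tilde b_z\}$. Since $w'_z-w'_y=U^\top L^{-1/2}\chi_{zy}$, we also have $J_{zy}\le\|U\|^2\le19B$.

If $\mu\le0$, then for some $y$ the ratio is at most $\eta\sqrt{19B}<1/4$. That variable is nonpositive with probability greater than $1/3$.

If $\mu\ge1$, then $g_{zy}'^\top x\ge s_{zy}-\eta\ge s_{zy}/2$ for all $y\ne z$, because $B\ge a_{zy}$. The Gaussian tail bound and Lemma 1 give

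$$
\pi_v\le\sum_{y\ne z}\exp\left(-\frac{\min\{\tilde b_y,\tilde b_z\}}{24a_{zy}}\right)\le\frac\tau4.\qquad\square
$$

### 3.3 Removing the Randomization

We use a standard PAC-Bayes inequality (see, e.g., Catoni (2007)).

**Lemma 5** *Let $f(\theta;x,z)\in[-1,1]$ be measurable, let $\Pi$ be a distribution of $\theta$, and let $K>0$. With probability at least $1-e^{-K}$, every distribution $Q$ of $\theta$ satisfies*

$$
\mathbb E_Q(P-\widehat P)f\le\mathbb E_QPf^2+\frac{\mathrm{KL}(Q\|\Pi)+K}m.
$$

*Proof* Since $e^{-t}\le1-t+t^2$ on $[-1,1]$, the variable $\exp(m[(P-\widehat P)f-Pf^2])$ has expectation at most 1 for each $\theta$. Apply Markov's inequality to its $\Pi$-average. Then use $\mathbb E_Qh\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^h$. □

Fix once and for all a smooth function $\varphi:\mathbf R\to[0,1]$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/3,\infty)$. For a given $L$, define the following functions of $(U;x,z)$:

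$$
p=\int_1^2\pi_v\,dv,\qquad q=\int_1^3\pi_v\,dv,\qquad F=\varphi(p).
$$

If $(L,U)$ represents $(W,s,\tau)$, then

$$
1[\mu\le0]\le F\le1[\mu<1],\qquad \widehat Pq\le2\widehat L_s(W)+\tau/2. \tag{5}
$$

**Lemma 6** *Fix $L$, $K>0$ and $\tau\ge K/m$. With probability at least $1-2e^{-K}$, every $U$ with $\|U\|^2\le K$ and $\widehat Pq\le\tau$ satisfies*

$$
(P-\widehat P)F\lesssim\sqrt{\tau K/m}.
$$

*Proof* We first write $F$ as a Gaussian average of bounded functions. Let $H_vf(U)=\mathbb Ef(U+\sqrt vG)$, and let $\nabla$ and $\Delta$ be the gradient and the Laplace operator in $U$. The function $p$ is smooth, with bounded derivatives of every order.

From $\nabla\pi_v=v^{-1/2}\,\mathbb E\big[G\,1[U+\sqrt vG\in E^L_{x,z}]\big]$ we get $\|\nabla p\|\le1$. The heat equation $\partial_v\pi_v=\frac12\Delta\pi_v$ gives $\Delta p=2(\pi_2-\pi_1)$, so $|\Delta p|\le2$. Moreover,

$$
\Delta F=\varphi''(p)\|\nabla p\|^2+\varphi'(p)\Delta p.
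$$

Hence, for $v\in[0,1]$, the function $\Psi_v=F-\frac{1-v}2\Delta F$ satisfies $|\Psi_v|\le C_11[p>1/4]$ with an absolute constant $C_1$. Since $H_vp=\int_{1+v}^{2+v}\pi_u\,du\le q$, we have

$$
H_v|\Psi_v|\le4C_1q,\qquad H_v\Psi_v^2\le4C_1^2q. \tag{6}
$$

The derivative of $(1-v)H_vF$ in $v$ is $-H_v\Psi_v$. Therefore

$$
F=\int_0^1H_v\Psi_v\,dv. \tag{7}
$$

We now apply Lemma 5 twice with $\theta=(v,V)$. In each application, $v$ has the same law under $\Pi$ and $Q$. Given $v$, we take $V=\sqrt vG$ under $\Pi$ and $V=U+\sqrt vG$ under $Q$. Thus $\mathrm{KL}(Q\|\Pi)=\|U\|^2\,\mathbb E[1/(2v)]$.

First, let $v$ be uniform on $[1,3]$ and let $f=\frac121[V\in E^L_{x,z}]$. Then $\mathbb E_Qf=q/4$, $\mathbb E_Qf^2=q/8$ and $\mathrm{KL}\le K/2$. We obtain

$$
Pq\le2\widehat Pq+12K/m\le14\tau.
$$

Second, put $\lambda=\sqrt{K/(\tau m)}\le1$. Let $v$ have density $\frac32\sqrt v$ on $(0,1)$, so that $\mathrm{KL}\le3K/2$. Define

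$$
f=\frac{\lambda\Psi_v(V)}{C_1\sqrt v}\,1[v\ge\lambda^2],\qquad F_1=\int_{\lambda^2}^1H_v\Psi_v\,dv.
$$

Then $|f|\le1$ and $\mathbb E_Qf=\frac{3\lambda}{2C_1}F_1$. By (6), $\mathbb E_Qf^2\le12\lambda^2q$. Lemma 5 gives

$$
\frac{3\lambda}{2C_1}(P-\widehat P)F_1\le168\lambda^2\tau+\frac{5K}{2m}\le171\lambda^2\tau.
$$

Finally, (6) and (7) give $|F-F_1|\le4C_1\lambda^2q$, so $(P-\widehat P)(F-F_1)\le60C_1\lambda^2\tau$. Altogether, $(P-\widehat P)F\lesssim\lambda\tau=\sqrt{\tau K/m}$. □

### 3.4 Generalization Bounds

For $\tau\in[0,1]$, define

$$
\bar\tau=\min\{1,\max\{\tau,T(s)/m\}\},\qquad K_m(s,\tau)=\Gamma(s)+T(s)\log(1/\bar\tau).
$$

**Theorem 7** *There is an absolute constant $C$ such that the following holds for all $c$, $n$, $m$, $\mathcal D$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $W$ and every margin vector $s$ satisfy*

$$
R(W)\le\widehat M_s(W)+C\sqrt{\frac{\Gamma(s)+\log(1/\delta)}m}, \tag{8}
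$$

*and, for every $\tau\in[\widehat L_s(W),1]$,*

$$
R(W)\le\widehat L_s(W)+C\left(\sqrt{\tau\,\frac{K_m(s,\tau)+\log(1/\delta)}m}+\frac{K_m(s,\tau)+\log(1/\delta)}m\right). \tag{9}
$$

*Proof* Call an integer $K$ admissible if $K\ge\max\{c,c\log c,\log(1/\delta)\}$. For every admissible $K$, every $L\in\mathcal L_K$ and every $k\in\{0,\dots,K\}$, apply Lemma 6 with the parameters $44K$ and $3e^{-k}+44K/m$. By (4), the total failure probability is at most

$$
\sum_{K\text{ admissible}}2(K+1)e^{-4K}\le\delta/2.
$$

Assume that no failure occurs.

*Proof of (9).* Put $k=\lfloor\log(1/\bar\tau)\rfloor$ and $K=\lceil C_0(K_m(s,\tau)+\log(1/\delta))\rceil$. Then $K$ is admissible, $k\le K$, and $\bar\tau\le e^{-k}\le e\bar\tau$. Let $(L,U)$ represent $(W,s,e^{-k})$ with this $K$. By (5), $\widehat Pq\le3e^{-k}$, and hence

$$
R-\widehat L_s\le(P-\widehat P)F\lesssim\sqrt{\bar\tau K/m}+K/m.
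$$

Since $\bar\tau\le\tau+K/m$, this proves (9).

*Proof of (8).* Put $K=\lceil36C_0(\Gamma(s)+\log(1/\delta))\rceil$ and $\varepsilon=\sqrt{K/m}$. We may assume $\varepsilon<1/6$, since otherwise (8) is trivial. Note that $\Gamma(ts)=\Gamma(s)/t^2$. Let $(L,U)$ represent $(W,s/6,1)$ with this $K$. The case $k=0$ above gives $(P-\widehat P)F\lesssim\varepsilon$.

We keep $\mu$ defined with respect to $s$. Then $F=1$ if $\mu\le0$, and $F=0$ if $\mu\ge1/6$. Therefore

$$
1[\mu\le0]\le F-\tfrac14\,1[F\ge\tfrac14,\ \mu>0],
$$

$$
F\le\Phi(\mu)+\int_0^{1/6}1[F\ge\tfrac34,\ \mu>t]\,dt.
$$

For the second inequality, note that $F>\Phi(\mu)$ forces $0<\mu<1/6$ and $F>5/6$. In that case the integral equals $\mu=1-\Phi(\mu)$.

Put $\alpha=P[F\ge\frac14,\mu>0]$ and $\widehat\alpha(t)=\widehat P[F\ge\frac34,\mu>t]$. We have shown that

$$
R-\widehat M_s\le O(\varepsilon)+\int_0^{1/6}\widehat\alpha(t)\,dt-\frac\alpha4.
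$$

Since $\widehat\alpha\le1$ and $\int_\varepsilon^\infty(\varepsilon/t)^{4/3}dt=3\varepsilon$, it suffices to prove

$$
\widehat\alpha(t)\le\tfrac32\alpha+O\big((\varepsilon/t)^{4/3}\big)\qquad(\varepsilon\le t\le1/6). \tag{10}
$$

We use a family of tests that does not depend on $W$ or $s$. Fix an admissible $K'$, Laplacians $L_1,L_2\in\mathcal L_{K'}$ and an integer $j\ge1$. The parameter $\theta$ consists of two lists of $j$ pairs $(v,V)$. Under the prior, these pairs are independent, $v$ is uniform on $[1,2]$, and $V=\sqrt vG$. Let $\widehat p_i$ be the fraction of matrices in list $i$ that lie in $E^{L_i}_{x,z}$. The test accepts $(x,z)$ if

$$
\varphi(\widehat p_1)\ge1/2\quad\text{and}\quad\widehat p_2\le7/24.
$$

Apply Lemma 5 with $f=-\frac121[\text{accept}]$ and confidence parameter $84jK'$. The failure probabilities sum to at most $\sum_{K',j}e^{80K'-84jK'}\le\delta/2$. Outside this event, for every test and every $Q$, the acceptance probability $\psi(x,z)$ under $Q$ satisfies

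$$
\widehat P\psi\le\tfrac32P\psi+2(\mathrm{KL}+84jK')/m. \tag{11}
$$

Given $t$, take $K'=\lceil K/t^2\rceil$ and $(L_1,U_1)=(L,U)$. Let $(L_2,U_2)$ represent $(W,ts,1)$ with parameter $K'$. Let $Q$ shift the matrices in list $i$ by $U_i$. Then $\mathrm{KL}\le jK'$.

The mean of $\widehat p_1$ is $p$. The mean of $\widehat p_2$ is at most $1/4$ if $\mu>t$, and at least $1/3$ if $\mu\le0$. Since $\varphi$ is Lipschitz, Hoeffding's inequality gives

$$
1[F\ge\tfrac34,\mu>t]-O(j^{-2})\le\psi\le1[F\ge\tfrac14,\mu>0]+O(j^{-2}).
$$

By (11), $\widehat\alpha(t)\le\frac32\alpha+O(j^{-2}+j\varepsilon^2/t^2)$. The choice $j=\lceil(t/\varepsilon)^{2/3}\rceil$ proves (10). □

## 4 Lower Bound for Every Margin Vector

### 4.1 Point Sets Attached to a Packing

Let $X$ be a finite set of unit vectors. A subset of $X$ is a *cut* if some $\zeta$ with $\|\zeta\|\le16$ satisfies $\zeta^\top\xi\ge1$ on the subset and $\zeta^\top\xi\le1/2$ on the rest of $X$. The empty set is a cut.

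We use the tower of Garcia and Stichtenoth (1996). For every $D=16^i$ with $i\ge1$, it provides a function field over $\mathbf F_{256}$ of genus at most $D$ with at least $15D$ rational places. The embedding below is the usual fingerprinting idea of testing an identity at a random place.

**Lemma 8** *For every $k\ge1$, there is a set $X_k$ of unit vectors with $|X_k|\gtrsim k\log(ek)$, each of whose subsets is a union of $k$ cuts.*

*Proof* Fix $D=16^i$, a rational place $\mathfrak p_\infty$, and $8D$ other rational places $\mathfrak p$. Let $\mathcal A$ and $\mathcal B$ be the Riemann–Roch spaces of $2D\mathfrak p_\infty$ and $4D\mathfrak p_\infty$, and put $M=|\mathcal B|$. Then $256^D\le|\mathcal A|\le M\le256^{4D+1}$. Products of two elements of $\mathcal A$ lie in $\mathcal B$, and a nonzero element of $\mathcal B$ has at most $4D$ zeros.

Choose $\mathcal A_0\subseteq\mathcal A$ of size $D$. Call the elements of $\mathcal A_0\times\mathcal B$ points. For $(f,h)\in\mathcal A\times\mathcal B$, call $\{(u,fu+h):u\in\mathcal A_0\}$ a line. Using orthonormal vectors indexed by triples, define

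$$
\xi_{u,v}=\frac1{\sqrt{8D}}\sum_{\mathfrak p}\mathbf e_{(\mathfrak p,u(\mathfrak p),v(\mathfrak p))},\qquad
\zeta_{f,h}=\frac1{\sqrt{8D}}\sum_{\mathfrak p}\sum_{t\in\mathbf F_{256}}\mathbf e_{(\mathfrak p,t,f(\mathfrak p)t+h(\mathfrak p))}.
$$

Their norms are 1 and 16. Their inner product is the fraction of the $8D$ places at which $v-fu-h$ vanishes. It is 1 if the point lies on the line, and at most $1/2$ otherwise. Hence lines are cuts.

Distinct lines share at most one point. For a fixed line $l_0$ and a uniformly random line $l$, we have $\mathbb E|l\cap l_0|=D/M$. Therefore

$$
\mathbb E\,2^{|l\cap l_0|}\le1+\frac DM+\frac{2^D}{|\mathcal A|M}\le1+\frac{2D}M.
$$

Let $Y$ be the union of $k_i=M/8$ independent random lines. If $l_0\subseteq Y$, their intersection sizes with $l_0$ sum to at least $D$. Markov's inequality gives

$$
\Pr[l_0\subseteq Y]\le2^{-D}e^{D/4}\le2^{-D/2}.
$$

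So, with probability at least $1/2$, the set $Y$ contains at most a fraction $2^{1-D/2}$ of all lines. Each such value of $Y$ has probability at most $2^{(1-D/2)k_i}$. Hence $Y$ takes at least $2^{(D/2-1)k_i-1}\ge2^{DM/32}$ values.

There are $DM$ points. By the Sauer–Shelah lemma, these unions shatter a set of size $\gtrsim DM\asymp k_i\log(ek_i)$. This proves the claim for $k=k_i$.

For general $k\ge k_1$, take the largest $i$ with $k_i\le k$. Since $\log k_i\asymp16^i$, we have $\log(ek)\lesssim\log(ek_i)$. Place $\lfloor k/k_i\rfloor$ copies of $X_{k_i}$ in orthogonal subspaces. For $k<k_1$, use $k$ orthonormal vectors. □

A *$(d,N)$-system* consists of $d\ge1$ disjoint blocks of $N$ labeled instances in the unit ball and one additional instance, with the following property. For every choice of at most one instance per block, some $W$ has $\mu\le0$ on the chosen instances and $\mu\ge1$ on all the others.

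**Lemma 9** *Suppose that all $s_{yz}\le1/120$.*

*(i) There is a $(d,2)$-system with $d\gtrsim\Gamma$.*

*(ii) For every $N$, there is a $(d,N)$-system with $T\lesssim d\le T$.*

*Proof* For (i), take a packing of weight $\Gamma$. For (ii), take a packing of single-leaf stars of weight $T$. Join each leaf to its center. Every subgraph of the resulting graph has at most as many edges as vertices, so the graph is 3-colorable. Keep the stars whose centers have the color of largest total weight. At least a third of the weight remains, and no remaining leaf is a remaining center.

For each remaining star $(z,S)$, put $\alpha=\min_{y\in S}a_{zy}$ and $h=\lfloor\alpha/120^2\rfloor\asymp\alpha$. Attach to the star $h$ copies of $X_{|S|}$ in case (i), or $h$ copies of a set of $N$ orthonormal vectors in case (ii). Put all copies in mutually orthogonal subspaces. Let $o_0,o_1,\dots,o_c$ be orthonormal vectors orthogonal to these subspaces.

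A vector $\xi$ attached to $(z,S)$ gives the instance

$$
\big((o_0+o_z+\xi)/\sqrt3,\ z\big).
$$

The additional instance is $((o_0+o_z)/\sqrt3,z)$ for one remaining center $z$.

Choose any set of attached instances in case (i), or at most one from each copy in case (ii). In each copy attached to $(z,S)$, the chosen set is a union of $|S|$ cuts. Give one cut to each leaf. For a leaf $y$, let $u_y$ be the sum of its $h$ cut vectors minus $\frac34o_0$. Then $\|u_y\|^2\le257h$. Moreover, $u_y^\top x\ge1/(4\sqrt3)$ on the cuts given to $y$, and $u_y^\top x\le-1/(4\sqrt3)$ on all other instances.

Set $w_z=o_z$ for centers, $w_y=o_z+\epsilon u_y$ for leaves $y$ with center $z$, and $w_y=0$ for the other classes. Consider an instance with label $z$. If $y$ is a leaf with center $z$, then $g_{zy}=-u_y/\|u_y\|$. Thus $g_{zy}^\top x<0$ on the cuts given to $y$, and elsewhere

$$
g_{zy}^\top x\ge(48\cdot257h)^{-1/2}\ge\alpha^{-1/2}\ge s_{zy}.
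$$

For every other $y\ne z$, the value $g_{zy}^\top x$ tends to $1/\sqrt3$ or $1/\sqrt6$ as $\epsilon\to0$. Hence, for small $\epsilon>0$, we have $\mu\le0$ on the chosen instances and $\mu\ge1$ on the rest.

In case (ii), the copies are the blocks, and we discard some if there are more than $T$. In case (i), Lemma 8 gives $\gtrsim\Gamma$ instances, which we group into pairs. If there is only one instance, then $\Gamma\lesssim1$ and (i) follows from (ii). □

### 4.2 The Matching Bound

We use two standard probabilistic facts. First, multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). In particular, the probability that several counts all exceed a threshold is at most the product of the individual probabilities. Second, for $\eta,\nu\in(0,1/2]$ with $\eta^2m\nu\ge3$, Klein and Young (2015) prove

$$
\Pr[\mathrm{Bin}(m,\nu)\le(1-\eta)m\nu]\ge e^{-9\eta^2m\nu}. \tag{12}
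$$

**Theorem 10** *There is an absolute constant $\kappa>0$ with the following property. For all $c\ge2$, $s\in(0,r/120]^{\bar c}$, $m\ge1$ and $\tau\in[0,1]$, there are a dimension $n$ and a distribution $\mathcal D$ such that, with probability at least $\kappa$, some $W$ satisfies $\widehat L_s(W)\le\tau$ and*

$$
R(W)-\widehat L_s(W)\ge\kappa\min\left\{1,\ \sqrt{\frac{\tau K_m(s,\tau)}m}+\frac{K_m(s,\tau)}m\right\}.
$$

*Proof* If $\Gamma\ge T\log(1/\bar\tau)$, take the system of Lemma 9(i). Otherwise, take that of Lemma 9(ii) with $N=\lfloor2/\sqrt{\bar\tau}\rfloor$. In both cases, $K:=d\log N\gtrsim K_m(s,\tau)$ and

$$
2\le N\le\frac2{\sqrt{\min\{1,\max\{\tau,d/m\}\}}}. \tag{13}
$$

Give mass $\nu$ to each instance in a block, and the remaining mass to the additional instance. Call a block instance *light* if it occurs at most $(1-\eta)m\nu$ times in the sample. We choose $\nu$ and $\eta$ in two cases.

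*Case $\tau m\ge36K$.* Take $\nu=\tau/(2d)$. By (13), $dN\nu\le1$. Define $\eta>0$ by $\eta^2m\nu=3+\frac19\log N$. Since $m\nu\ge18\log N$ and $N\ge2$, we have $\eta\le1/2$. By (12), each block instance is light with probability at least $e^{-27}/N$. Also,

$$
d\eta\nu\ge\sqrt{\tau K/(18m)}\gtrsim\sqrt{\tau K/m}+K/m.
$$

*Case $\tau m<36K$.* Take $\eta=1$ and $\nu=\min\{\log N/(2m),1/(dN)\}\le1/2$. Each block instance is light with probability $(1-\nu)^m\ge e^{-2m\nu}\ge1/N$. By (13), either $N=2$ or $K/m\le4\log N/N^2\le4/N$. Hence

$$
d\eta\nu=\min\{K/(2m),1/N\}\ge\tfrac14\min\{1,K/m\}.
$$

In this case we also have $\sqrt{\tau K/m}\le6K/m$.

In both cases, negative association shows that each block contains a light instance with probability at least $\kappa_1=1-\exp(-e^{-27})$. The number of such blocks is at most $d$ and has mean at least $\kappa_1d$. So it is at least $\kappa_1d/2$ with probability at least $\kappa_1/2$.

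Choose one light instance from each such block, and take the corresponding $W$. Then

$$
\widehat L_s(W)\le d(1-\eta)\nu\le\tau,\qquad R(W)-\widehat L_s(W)\ge\tfrac12\kappa_1d\eta\nu.
$$

The estimates of $d\eta\nu$ complete the proof. □

Theorem 10 matches (9) for any fixed $\delta<\kappa$. Its case $\tau=1$ also matches (8), because $\widehat M_s\le\widehat L_s$.

## 5 Reciprocal-Geometric-Margin Norms

For $1\le p<\infty$, put

$$
\|r/s\|_p=\Big(\sum_{y<z}(r/s_{yz})^p\Big)^{1/p},\qquad \Lambda_p(c)=\max_{k\in\{1,\dots,c\}}k^{1-2/p}\log(ek).
$$

For $p<2$, we have $\Lambda_p(c)\le p/(2-p)$. For $p\ge2$, we have $\Lambda_p(c)=c^{1-2/p}\log(ec)$.

**Theorem 11** *Every margin vector satisfies $\Gamma(s)\le4\Lambda_p(c)\|r/s\|_p^2$. Consequently, with probability at least $1-\delta$, all $W$, $s$ and $p$ satisfy*

$$
R(W)\le\widehat R_{Z,s}(W)+\frac{2C}{\sqrt m}\left(\sqrt{\Lambda_p(c)}\,\|r/s\|_p+\sqrt{\log(1/\delta)}\right).
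$$

*Conversely, fix $c$ and $p$. Suppose that for all $n$, $\mathcal D$, $m$ and $s$, with probability greater than $1-\kappa$, every $W$ satisfies $R\le\widehat R_{Z,s}+\sqrt{\Lambda/m}\,\|r/s\|_p$. Then $\Lambda\gtrsim\Lambda_p(c)$.*

*Proof* A class pair occurs at most twice as a center–leaf pair in a packing.

Let $p\le2$. The weight of a star $(z,S)$ is at most $\Lambda_p(c)\big(\sum_{y\in S}a_{zy}^{p/2}\big)^{2/p}$. Since $2/p\ge1$, summing over a packing gives

$$
\Gamma\le\Lambda_p(c)\big(2\|r/s\|_p^p\big)^{2/p}\le4\Lambda_p(c)\|r/s\|_p^2.
$$

For $p\ge2$, Hölder's inequality gives $T\le c^{1-2/p}(2\|r/s\|_p^p)^{2/p}$, and we use $\Gamma\le T\log(ec)$. The generalization bound now follows from (8).

For the converse, choose $k\le c-1$ with $k^{1-2/p}\log(ek)\gtrsim\Lambda_p(c)$. Give margin $\sigma$ to the center–leaf pairs of one star with $k$ leaves, and margin $r/120$ to all other pairs. For sufficiently small $\sigma$, we have $\Gamma\gtrsim\Lambda_p(c)\|r/s\|_p^2$.

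Apply Theorem 10 with $\tau=0$ and $m=\lceil\Gamma\rceil$. With probability at least $\kappa$, some $W$ has $\widehat R_{Z,s}=0$ and $R\ge\kappa/2$. Therefore $\Lambda\|r/s\|_p^2\gtrsim\Gamma$. □

Since $\Lambda_1(c)=1$, the bound (8) implies (1) up to an absolute factor in the complexity terms. This includes margins larger than $r$. Replacing them by $r$ does not increase the empirical loss and adds at most $\bar c$ to $\|r/s\|_1$, which the last term of (1) absorbs.

For equal margins $\sigma$, the leading term of (1) has order $c^2r/(\sigma\sqrt m)$. That of (8) has order $\sqrt{c\log c}\;r/(\sigma\sqrt m)$.

## 6 Concluding Remarks

We have shown that the star-packing complexity $\Gamma(s)$, together with $T(s)$ in the fast-rate regime, determines the uniform generalization gap of multi-class linear classifiers. The upper bounds hold for all classifiers and margin vectors simultaneously. The lower bound holds for each margin vector with entries at most $r/120$. For the norm objectives of Kusunoki and Tatsumi (2023), every $p<2$ gives a bound whose constant does not depend on the number of classes, while $p=2$ requires a factor of order $\sqrt{\log c}$.

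The constants have not been optimized. The lower bound concerns guarantees that are uniform over classifiers, distributions and dimensions, and its distributions use only the labels of star centers. Sharper bounds for a particular training algorithm, or under assumptions on the class probabilities, are left for future work.
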